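# Behaviorally Correct Language Learning, Noise and Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner identifies an r.e. language behaviorally correctly if almost all of its guesses enumerate that language. For text, noisy text, very noisy text and noisy informant, and for arbitrary oracles $A$ and $B$, it is determined in recursion-theoretic terms when every class learnable with $A$ is learnable with $B$. Exactly two orderings of the oracles arise: one for text and noisy text, and one for noisy informant and very noisy text. In both, the least degree contains only the recursive sets, in contrast to learning in the limit from text, noisy text or noisy informant. Furthermore, Stephan's conjecture is proved that text and noisy text yield the same inference degrees for learning in the limit.

## 1 Introduction

A learner may fail because its data are unreliable, or because it lacks the computational power to evaluate them. Stephan [13] studied how these two difficulties interact. In his model of noise, each true datum recurs forever and each false datum eventually disappears. Computational power is measured by oracles, and one oracle is below another if it permits no learning task to be solved which the other does not. The resulting equivalence classes are the *inference degrees* [4].

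Noise severely restricts what can be learned. For example, no learner identifies both a language and one of its proper subsets in the limit from noisy text [13, Theorem 3.2]. Nevertheless, Stephan conjectured that noise in a text has no effect on the comparison of oracles [13, Conjecture 3.6]. His evidence was that the two orderings agree wherever they were known, by his own results and those of Kummer and Stephan [10]:

- An r.e. oracle $A$ is below $B$ iff $A\le_T B$.
- Above the halting problem, $A$ is below $B$ iff $A'\le_T B'$.
- The useless oracles are the recursive sets and the sets of 1-generic degree below the halting problem.

The last description goes back to the theorem of Slaman and Solovay [11] on function learning. Jain and Sharma [7] showed that language learning has no maximal inference degree, and Stephan and Terwijn [14] studied the oracles needed by universal text learners.

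The present paper proves the conjecture, but its main subject is the corresponding problem for *behaviorally correct* learning. Here the guesses must converge in meaning only. Behaviorally correct learning from noisy data was introduced in [13, Section 6] and developed by Case, Jain and Stephan [3]. To the author's knowledge, the ordering of arbitrary oracles has not been described for this criterion, even for texts without noise.

The difficulty is that such a learner may consult its oracle for every new guess, while the guesses are ordinary programs without access to the oracle. A simulating learner therefore has to put finitely much information into each guess, and this information must prevent errors throughout an infinite enumeration. The main theorems identify exactly what is needed for this. The concepts are as follows.

**Definition 1.1** Let $L$ be an r.e. set. The three kinds of text are infinite sequences of numbers and pause symbols $\#$.

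- In a *text* for $L$, the numbers which occur are exactly the elements of $L$.
- In a *very noisy text* for $L$, the numbers which occur infinitely often are exactly the elements of $L$.
- A *noisy text* for $L$ is a very noisy text for $L$ in which almost all items belong to $L\cup\{\#\}$.
- A *noisy informant* for $L$ is a sequence of pairs $(x,b)$ with $b\in\{0,1\}$ in which $(x,b)$ occurs infinitely often iff $b=L(x)$.

A *learner with oracle $A$* is a total $A$-recursive function $M$ from finite sequences of data to indices of unrelativized r.e. sets. Let $T[n]$ denote the first $n$ items of $T$. The learner identifies $L$ *behaviorally correctly* from a given kind of input if $W_{M(T[n])}=L$ for every input $T$ of that kind for $L$ and almost all $n$. The collections of classes learnable in this way with oracle $A$ are
$$\mathrm{TxtBC}[A],\quad \mathrm{VeryNoisyTxtBC}[A],\quad \mathrm{NoisyTxtBC}[A],\quad \mathrm{NoisyInfBC}[A].$$
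Learning *in the limit* [5] requires in addition that the indices converge. For text and noisy text this gives $\mathrm{LimTxt}[A]$ and $\mathrm{NoisyTxt}[A]$.

Recursion-theoretic notation follows Soare [12]. In particular, $K$ is the halting problem and $W_{e,s}$ is the finite part of $W_e$ enumerated in $s$ steps. Finite objects are identified with their codes. The letters $\alpha,\beta$ denote binary strings, and $\alpha\prec A$ says that $\alpha$ is a prefix of the characteristic function of $A$. The notation $M^\alpha(\sigma)\!\downarrow$ means that the computation halts within $|\alpha|$ steps and queries the oracle only below $|\alpha|$.

The letters $\rho,\sigma,\tau$ denote finite sequences of data, and $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$. The set of finite sequences over $L\cup\{\#\}$ is $L^*$. Finally, $T[k,n]$ is $T[n]$ with its first $k$ items removed.

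The characterizations use two relations between oracles, neither of which refers to learning.

**Definition 1.2** A *test* is a uniformly r.e. family $(V_\alpha)$ of initial segments of $\omega$, indexed by the binary strings. The segments $\emptyset$ and $\omega$ are allowed.

A *$B$-list* is a family $G_{\alpha,n}=W_{g(\alpha,n)}$, where $g$ is total and $B$-recursive. Put $G_\alpha=\bigcup_nG_{\alpha,n}$.

$B$ *guards* $A$ if there is a $B$-list with the following properties.

- **(G1)** For every $\alpha\prec A$, some $G_{\alpha,n}$ is cofinite.
- **(G2)** If a test satisfies $V_\alpha\in\{\emptyset,\omega\}$ for all $\alpha\prec A$, then there are only finitely many strings $\alpha$ such that $\max V_\alpha$ exists and belongs to $G_\alpha$.

$B$ *tracks* $A$ if there is a $B$-list with the following properties.

- **(T1)** For every $\alpha\prec A$, some $G_{\alpha,n}$ equals $\omega$.
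- **(T2)** If a test satisfies $V_\alpha=\omega$ for all $\alpha\prec A$, then $G_\alpha\subseteq V_\alpha$ for almost all strings $\alpha$.

By taking finite unions, one may always assume $G_{\alpha,n}\subseteq G_{\alpha,n+1}$.

Intuitively, $\alpha$ is a guess at the oracle $A$, and $V_\alpha$ measures how long an enumeration based on this guess stays correct. The list tells which steps of the enumeration may be carried out.

Section 2 provides a method for assembling a learner from upper and lower bounds on the target language. Section 3 shows that text and noisy text have the same behaviorally correct inference degrees: $A$ is below $B$ iff $(A\oplus K)'\le_T(B\oplus K)'$ and $B$ guards $A$. Section 4 shows that for noisy informant and very noisy text, $A$ is below $B$ iff $B$ tracks $A$. Section 5 evaluates these conditions for special oracles. It shows that the two orderings differ and that every nonrecursive oracle is useful in all four models. Section 6 proves Stephan's conjecture for learning in the limit. Learning from noise-free informants, including ordinary function learning, is not treated.

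## 2 Combining Hypotheses

A guess cannot query an oracle, but it can wait for finitely many numbers to enter $K$. The first lemma describes what can be checked in this way.

**Lemma 2.1**
(a) *For every $\Pi_1^{X\oplus K}$ set $C$ there is a total $X$-recursive function $p$ such that $z\in C\Leftrightarrow(\forall s)\,[p(z,s)\in K]$.*
(b) *$(A\oplus K)'\le_T(B\oplus K)'$ iff every $\Pi_1^{A\oplus K}$ set is $\Sigma_2^{B\oplus K}$.*

**Proof:** (a): Let the complement of $C$ be the domain of $\Phi^{X\oplus K}$. Run $\Phi^{X\oplus K_s}(z)$ for $s$ steps. If it does not halt, let $p(z,s)$ be a fixed element of $K$. If it halts, let $F$ be the finite set of queries which $K_s$ answered negatively, and choose $p(z,s)$ effectively so that $p(z,s)\in K$ iff $F\cap K\ne\emptyset$. Some $p(z,s)$ lies outside $K$ iff one of these halting computations is correct, that is, iff $z\notin C$.

(b): The $\Sigma_2^{B\oplus K}$ sets are the sets r.e. in $(B\oplus K)'$, which gives the direction from left to right. For the converse, apply the hypothesis to $A$ and its complement to get $A\le_T(B\oplus K)'$. Then $(A\oplus K)'$ is r.e. in $(B\oplus K)'$, and by the hypothesis so is its complement. ∎

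In the situation of (a), say that $z$ *passes $n$ checks for $C$* if $p(z,0),\dots,p(z,n)\in K$. This is an unrelativized r.e. event whose index can be computed with $X$. Members of $C$ pass any number of checks, while a nonmember fails for all sufficiently large $n$.

The second lemma adapts the locking sequences of Blum and Blum [1]; compare [3, 13]. A pair $(x,b)$ *contradicts* $\beta$ if $x<|\beta|$ and $b\ne\beta(x)$. A number $x$ contradicts $\beta$ if $x<|\beta|$ and $\beta(x)=0$. A sequence is *$\beta$-consistent* if none of its items contradicts $\beta$.

**Lemma 2.2** *Let $M$ identify $L$ behaviorally correctly.*
(a) *For text and noisy text, there is $\sigma\in L^*$ such that $W_{M(\sigma\tau)}=L$ for all $\tau\in L^*$.*
(b) *For noisy informant and very noisy text, there are $\sigma$ and $\beta\prec L$ such that $W_{M(\sigma\tau)}=L$ for all $\beta$-consistent $\tau$.*

**Proof:** Suppose otherwise and build an input in stages. At stage $n$, first append the correct data on the numbers up to $n$; in the case of texts, these are the elements of $L$ up to $n$ and a pause. Then append a sequence $\tau$ after which $M$ makes a wrong guess. In case (a) take $\tau\in L^*$, and in case (b) take $\tau$ consistent with the first $n$ bits of $L$. The result is an input for $L$ of the required kind on which $M$ errs infinitely often. ∎

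Such a $\sigma$, or such a pair $(\sigma,\beta)$, is called *locking* for $M$ and $L$.

The third lemma splits the construction of a learner into two independent tasks. Similar unions of intersections occur in normal forms for behaviorally correct learners [2, 9].

**Lemma 2.3** *Fix a class $\mathcal L$ and a kind of input. Suppose that $B$ computes from $j$ and $T[n]$ indices of r.e. sets $P_j^n$ and $Q_j^n$ such that the following holds for every $L\in\mathcal L$ and every input $T$ for $L$:*
$$\begin{array}{ll}
\text{(P1)}\ \ (\forall j)(\forall^\infty n)\,[L\subseteq P_j^n], &\quad \text{(P2)}\ \ (\exists j)(\forall^\infty n)\,[P_j^n\subseteq L],\\[2pt]
\text{(Q1)}\ \ (\forall j)(\forall^\infty n)\,[Q_j^n\subseteq L], &\quad \text{(Q2)}\ \ (\exists j)(\forall^\infty n)\,[L\subseteq Q_j^n].
\end{array}$$
*Then $\mathcal L$ is behaviorally correctly learnable from this kind of input with oracle $B$.*

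**Proof:** On $T[n]$ output an index of
$$\bigcup_{k\le n}\bigl(Q_k^n\cap P_0^n\cap\dots\cap P_k^n\bigr).$$
Let $j$ be as in (P2). For almost all $n$, every term with $k\ge j$ is contained in $L$. By (Q1), the same holds for the finitely many terms with $k<j$. If $k$ is as in (Q2), then by (P1) the $k$-th term contains $L$ for almost all $n$. ∎

## 3 Inference From Text and Noisy Text

The main result of this section describes the inference degrees for text and shows that noise does not change them.

**Theorem 3.1** *For all oracles $A$ and $B$ the following are equivalent:*
(a) $\mathrm{TxtBC}[A]\subseteq\mathrm{TxtBC}[B]$.
(b) $\mathrm{NoisyTxtBC}[A]\subseteq\mathrm{NoisyTxtBC}[B]$.
(c) *$(A\oplus K)'\le_T(B\oplus K)'$ and $B$ guards $A$.*

**Proof:** **(a ⇒ b):** For a class $\mathcal L$ let
$$\mathcal L^+=\{(L\times\omega)\cup F: L\in\mathcal L,\ F\subseteq\omega\times\omega\text{ finite}\}.$$
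It suffices to show that $\mathcal L\in\mathrm{NoisyTxtBC}[X]$ iff $\mathcal L^+\in\mathrm{TxtBC}[X]$, for every oracle $X$.

Given a text for $(L\times\omega)\cup F$, replace the first occurrence of each pair $\langle x,k\rangle$ by $x$ and every other item by $\#$. This produces a noisy text for $L$. When a learner for $\mathcal L$ guesses $W$ on it, guess the union of $W\times\omega$ and the data seen so far. Almost all these guesses are correct.

Conversely, given a noisy text for $L$, replace the successive occurrences of each $x$ by $\langle x,0\rangle,\langle x,1\rangle,\dots$. This produces a text for $(L\times\omega)\cup F$ with $F$ finite. When the $n$-th guess of a learner for $\mathcal L^+$ is $W$, guess $\{x:\langle x,n\rangle\in W\}$. For large $n$ this set is $L$.

**(b ⇒ c), the jump condition:** This part uses a class like the one in [13, Theorem 3.5(b)]. Let $C$ be a $\Pi_1^{A\oplus K}$ set and consider
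$$\{\{2z,2z+1\}:z\in C\}\ \cup\ \{\{2z\}:z\notin C\}.$$
With oracle $A$ this class is learnable from noisy text. If the last number in $T[n]$ is $2z$ or $2z+1$, the guess enumerates $2z$, and it also enumerates $2z+1$ if $z$ passes $n$ checks for $C$.

By (b), some $B$-recursive $N$ learns the class from noisy text. Then
$$z\in C\ \Leftrightarrow\ (\exists\rho)(\forall n)\,[\,2z+1\in W_{N(\rho\,(2z)^n)}\,],$$
where $(2z)^n$ consists of $n$ copies of $2z$. Indeed, for $z\in C$ one can take a locking sequence, and for $z\notin C$ every $\rho\,(2z)^\infty$ is a noisy text for the member $\{2z\}$ of the class. So $C$ is $\Sigma_2^{B\oplus K}$, and Lemma 2.1(b) applies.

**(b ⇒ c), the list:** Let $V^0,V^1,\dots$ be an effective enumeration of all tests. Call $i$ *admissible* if $V^i_\alpha\in\{\emptyset,\omega\}$ for all $\alpha\prec A$. This is a $\Pi_1^{A\oplus K}$ property, since it says that $0\in V^i_\alpha$ implies $s\in V^i_\alpha$ for all $\alpha\prec A$ and all $s$. Put
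$$L_i=\{\langle i,\alpha,s\rangle:\alpha\in\{0,1\}^{<\omega},\ s\in V^i_\alpha\},\qquad R_{i,\alpha}=\{\langle i,\alpha,s\rangle:s\in\omega\}.$$
Let $\mathcal G$ consist of the following sets:

- $L_i$, if $i$ is admissible and $L_i\ne\emptyset$;
- $R_{i,\alpha}$, if $\alpha\prec A$ and either $i$ is not admissible or $V^i_\alpha=\emptyset$.

An $A$-recursive learner for $\mathcal G$ works as follows.

> Let $\langle i,\alpha,s\rangle$ be the last number in $T[n]$; if there is none, guess $\emptyset$. If $\alpha\not\prec A$, guess $L_i$. If $\alpha\prec A$, output a program which enumerates $R_{i,\alpha}$, and which also enumerates $L_i$ provided that $0\in V^i_\alpha$ and $i$ passes $n$ checks for admissibility.

On a noisy text for a member of $\mathcal G$, the last number belongs to the target for almost all $n$. If the target is $L_i$ and this number has $\alpha\prec A$, then $V^i_\alpha=\omega$. So $R_{i,\alpha}\subseteq L_i$, and the guess is $L_i$ in both cases of the algorithm. If the target is $R_{i,\alpha}$, then the proviso fails for almost all $n$. Thus $\mathcal G\in\mathrm{NoisyTxtBC}[A]$, and by (b) some $B$-recursive $N$ learns $\mathcal G$ from noisy text.

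Fix a recursive sequence $r_0,r_1,\dots$ with $r_k\le k$ in which every number occurs infinitely often. Let $T_{i,\alpha}$ be the sequence $\langle i,\alpha,r_0\rangle,\langle i,\alpha,r_1\rangle,\dots$. Define
$$X^{i,\rho}_{\alpha,n}=\{s:s+1\in V^i_\alpha\}\ \cup\ \{s\ge n:\langle i,\alpha,s+1\rangle\in W_{N(\rho\,T_{i,\alpha}[n])}\},$$
$$G_{\alpha,n}=\bigcap_{\langle i,\rho\rangle\le|\alpha|}X^{i,\rho}_{\alpha,n}.$$
Each $G_{\alpha,n}$ involves only finitely many values of $N$, so this is a $B$-list.

For (G1), let $\alpha\prec A$ and fix $i$ and $\rho$. If $i$ is admissible and $V^i_\alpha\ne\emptyset$, then $V^i_\alpha=\omega$ and $X^{i,\rho}_{\alpha,n}=\omega$. Otherwise $R_{i,\alpha}\in\mathcal G$, and $\rho T_{i,\alpha}$ is a noisy text for it. Then $X^{i,\rho}_{\alpha,n}$ contains all $s\ge n$, for almost all $n$. Hence the finite intersection $G_{\alpha,n}$ is cofinite for almost all $n$.

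For (G2), let $i$ be admissible. If $L_i=\emptyset$, there is nothing to prove. Otherwise let $\rho$ be locking for $N$ and $L_i$. Suppose that $|\alpha|\ge\langle i,\rho\rangle$ and $s=\max V^i_\alpha$. Then $s$ is not in the first part of $X^{i,\rho}_{\alpha,n}$. If $s\ge n$, then $T_{i,\alpha}[n]\in L_i^*$, so $N(\rho\,T_{i,\alpha}[n])$ is an index of $L_i$. Since $\langle i,\alpha,s+1\rangle\notin L_i$, the number $s$ is not in the second part either. Thus $s\notin G_\alpha$.

**(c ⇒ a):** Let $M=M^A$ learn $\mathcal L$ from text, and let $G$ be an increasing $B$-list satisfying (G1) and (G2). The jump condition will supply the sets $Q^n_j$ of Lemma 2.3, and the list will supply the sets $P^n_j$. In the verifications, $T$ is a text for some $L\in\mathcal L$.

Call $(\sigma,e)$ *stable* if $W_{M(\sigma\tau)}=W_e$ for all $\tau\in W_e^*$. This property is $\Pi_1^{A\oplus K}$, and therefore $\Sigma_2^{B\oplus K}$. Choose a $\Pi_1^{B\oplus K}$ set $C$ such that $(\sigma,e)$ is stable iff $\langle\sigma,e,i\rangle\in C$ for some $i$. For $j=\langle\sigma,e,i\rangle$ let
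$$Q_j^n=\begin{cases}W_e&\text{if }\mathrm{content}(\sigma)\subseteq\mathrm{content}(T[n])\subseteq W_e\text{ and $j$ passes $n$ checks for $C$};\\ \emptyset&\text{otherwise.}\end{cases}$$
The condition in the first line is an r.e. event with a $B$-computable index. So $B$ computes an index of $Q_j^n$.

If $Q_j^n\ne\emptyset$ for infinitely many $n$, then $(\sigma,e)$ is stable and $\mathrm{content}(\sigma)\subseteq L\subseteq W_e$. Hence $\sigma T$ is a text for $L$ on which almost all guesses of $M$ enumerate $W_e$. It follows that $W_e=L$, which proves (Q1). A locking sequence $\sigma$ for $L$, an index $e$ of $L$ and a suitable $i$ give (Q2).

Next fix a recursive assignment $\alpha\mapsto\tau_\alpha$ of finite sequences to strings such that $\tau_\alpha$ depends only on $|\alpha|$ and every sequence is assigned to infinitely many lengths. Put
$$D^\sigma_{\alpha,s}=\mathrm{content}(\tau_\alpha)\cup W_{M^\alpha(\sigma\tau_\alpha),s},$$
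where the second set is empty unless $M^\alpha(\sigma\tau_\alpha)\!\downarrow$. These finite sets increase with $s$ and are computable without an oracle. For $j=\langle\sigma,m\rangle$ define $P^n_j$ as follows.

> If $\mathrm{content}(\sigma)\not\subseteq\mathrm{content}(T[n])$, let $P_j^n=\omega$. Otherwise let $P_j^n$ be the union of all sets $D^\sigma_{\alpha,t}$ with $m\le|\alpha|\le n$ for which some $s\le t$ satisfies
> $$D^\sigma_{\alpha,s}\subseteq\mathrm{content}(T[n])\quad\text{and}\quad\{s,s+1,\dots,t-1\}\subseteq G_{\alpha,n}.$$

So the data justify an enumeration up to step $s$, and the list justifies the remaining steps. Only finitely many sets $G_{\alpha,n}$ are used, so $B$ computes an index of $P^n_j$.

Condition (P1) is immediate if $\mathrm{content}(\sigma)\not\subseteq L$. Otherwise $\sigma T$ is a text for $L$, and some prefix $\tau$ of $T$ satisfies $W_{M(\sigma\tau)}=L$. Choose $\alpha\prec A$ with $|\alpha|\ge m$, $\tau_\alpha=\tau$ and $M^\alpha(\sigma\tau)\!\downarrow$. Then $\bigcup_tD^\sigma_{\alpha,t}=L$. By (G1) there is an $s$ such that $G_{\alpha,n}$ contains all numbers from $s$ on, for almost all $n$. Moreover $D^\sigma_{\alpha,s}\subseteq\mathrm{content}(T[n])$ for almost all $n$. Thus $L\subseteq P_j^n$ for almost all $n$.

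For (P2), let $\sigma$ be locking for $M$ and $L$. Since $L$ is r.e.,
$$V_\alpha=\{s:D^\sigma_{\alpha,s}\subseteq L\}$$
defines a test. For $\alpha\prec A$, the set $V_\alpha$ is $\omega$ if $\tau_\alpha\in L^*$ and is empty otherwise. By (G2) there is an $m$ such that
$$s\in V_\alpha\cap G_\alpha\ \Rightarrow\ s+1\in V_\alpha\qquad\text{whenever }|\alpha|\ge m.$$
Take $j=\langle\sigma,m\rangle$. If $D^\sigma_{\alpha,t}$ is included in $P_j^n$ by way of $s$, then $s\in V_\alpha$, and induction gives $t\in V_\alpha$. So $P_j^n\subseteq L$ as soon as the content of $\sigma$ has appeared in $T$. Lemma 2.3 now yields $\mathcal L\in\mathrm{TxtBC}[B]$. ∎

## 4 Inference From Noisy Informant and Very Noisy Text

For learning in the limit from noisy informant, $A$ is below $B$ iff $A'\le_TB'$ [13, Corollary 2.2]. Behaviorally correct learning of r.e. languages leads to a different ordering, which is shared by very noisy text.

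**Lemma 4.1** *If $B$ tracks $A$, then $(A\oplus K)'\le_T(B\oplus K)'$.*

**Proof:** Let $G$ satisfy (T1) and (T2). Let $C$ be $\Pi_1^{A\oplus K}$, with $p=p^A$ as in Lemma 2.1(a). Define $V^z_\alpha=\omega$ if all values $p^\alpha(z,s)$ with $s\le|\alpha|$ and $p^\alpha(z,s)\!\downarrow$ belong to $K$, and $V^z_\alpha=\emptyset$ otherwise. These are tests, uniformly in $z$.

If $z\in C$, then $V^z_\alpha=\omega$ for all $\alpha\prec A$. If $z\notin C$, then $V_\alpha^z=\emptyset$ for all sufficiently long $\alpha\prec A$, although $G_\alpha=\omega$. Hence
$$z\in C\ \Leftrightarrow\ (\exists m)(\forall\alpha,n,s)\,[\,|\alpha|\ge m\wedge s\in G_{\alpha,n}\Rightarrow s\in V^z_\alpha\,].$$
This is a $\Sigma_2^{B\oplus K}$ condition, and Lemma 2.1(b) applies. ∎

**Theorem 4.2** *For all oracles $A$ and $B$ the following are equivalent:*
(a) $\mathrm{NoisyInfBC}[A]\subseteq\mathrm{NoisyInfBC}[B]$.
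(b) $\mathrm{VeryNoisyTxtBC}[A]\subseteq\mathrm{VeryNoisyTxtBC}[B]$.
(c) $\mathrm{VeryNoisyTxtBC}[A]\subseteq\mathrm{NoisyInfBC}[B]$.
(d) *$B$ tracks $A$.*

**Proof:** Replacing $(x,1)$ by $x$ and $(x,0)$ by $\#$ turns a noisy informant into a very noisy text, as in [13, Theorem 4.2]. So $\mathrm{VeryNoisyTxtBC}[X]\subseteq\mathrm{NoisyInfBC}[X]$ for every $X$. This gives (a ⇒ c) and (b ⇒ c).

**(c ⇒ d):** Split $\omega$ into *labels* $a_i=3i$, *markers* $b_m=3m+1$ and *cells* $c_{\alpha,s}=3\langle\alpha,s\rangle+2$. Let $V^0,V^1,\dots$ again enumerate all tests. Call $i$ *full* if $V^i_\alpha=\omega$ for all $\alpha\prec A$. This is a $\Pi_1^{A\oplus K}$ property.

Let $L_i$ contain all labels except $a_i$, all markers, and the cells $c_{\alpha,s}$ with $s\in V^i_\alpha$. Put
$$H_{i,m}=(L_i-\{b_m\})\cup\{c_{\alpha,s}:\alpha\prec A,\ |\alpha|\le m,\ c_{\alpha,s}\ge m\}.$$
This set is r.e., an index for it is computable with $A$, and it agrees with $L_i$ below $m$. Let $\mathcal H$ contain $L_i$ for every full $i$, and all the sets $H_{i,m}$ for every other $i$.

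The following $A$-recursive learner identifies $\mathcal H$ from very noisy text.

> Choose the least $i$ which minimizes the sum of $i$ and the number of occurrences of $a_i$ in $T[n]$. Choose $m$ in the same way, using the markers. Output a program which enumerates $H_{i,m}$, and which also enumerates $b_m$ if $i$ passes $n$ checks for fullness.

The target omits exactly one label. The sum for this label stays bounded, while every other sum tends to infinity and is at least its own index. So the choice of $i$ converges to the right value. If $i$ is full, then $H_{i,m}\cup\{b_m\}=L_i$ for every $m$, and the guess is correct. If $i$ is not full, then the choice of $m$ also converges to the right value, and the checks eventually fail.

By (c), some $B$-recursive $N$ learns $\mathcal H$ from noisy informant. Define sets $X^{i,\rho,\beta}_{\alpha,n}$ by two cases.

- If $n\ge|\alpha|$ and $\beta$ is not a prefix of the stage-$n$ approximation to $L_i$, the set is $\omega$.
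- Otherwise it consists of $V^i_\alpha$ together with all $s$ such that $c_{\alpha,t}\in W_{N(\rho\tau)}$ for some $t\ge s$ and some $\beta$-consistent $\tau$ with code at most $n$.

Then
$$G_{\alpha,n}=\bigcap_{\langle i,\rho,\beta\rangle\le|\alpha|}X^{i,\rho,\beta}_{\alpha,n}$$
is a $B$-list.

For (T1), let $\alpha\prec A$. It suffices to show that each $X^{i,\rho,\beta}_{\alpha,n}$ equals $\omega$ for almost all $n$. This is clear if $\beta\not\prec L_i$ or if $i$ is full. In the remaining case put $m=|\alpha|+|\beta|$. Then $H_{i,m}\in\mathcal H$ and $\beta\prec H_{i,m}$. Continue $\rho$ by listing every correct pair for $H_{i,m}$ infinitely often. Some finite part $\tau$ of this continuation satisfies $W_{N(\rho\tau)}=H_{i,m}$. This $\tau$ is $\beta$-consistent, and $H_{i,m}$ contains $c_{\alpha,t}$ for almost all $t$. So $X^{i,\rho,\beta}_{\alpha,n}=\omega$ once $n$ exceeds the code of $\tau$.

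For (T2), let $i$ be full and let $(\rho,\beta)$ be locking for $N$ and $L_i$. Since $\beta\prec L_i$, the first case never applies to sufficiently long $\alpha$. In the second case, all the sets $W_{N(\rho\tau)}$ equal $L_i$. As $V^i_\alpha$ is an initial segment, it follows that $X^{i,\rho,\beta}_{\alpha,n}\subseteq V^i_\alpha$. Thus $G_\alpha\subseteq V^i_\alpha$ for all sufficiently long $\alpha$.

**(d ⇒ a) and (d ⇒ b):** One argument covers both kinds of input. Let $M=M^A$ learn $\mathcal L$, and let $G$ be an increasing $B$-list satisfying (T1) and (T2). Let $T$ be an input for $L\in\mathcal L$. Two facts are used. First, replacing a finite prefix of $T$ by any finite sequence gives another input for $L$. Second, for every $\beta\prec L$ some tail of $T$ is $\beta$-consistent.

Call $(\sigma,\beta,e)$ *stable* if $W_{M(\sigma\tau)}=W_e$ for all $\beta$-consistent $\tau$. This property is $\Pi_1^{A\oplus K}$. By Lemmas 4.1 and 2.1(b), there is a $\Pi_1^{B\oplus K}$ set $C$ such that $(\sigma,\beta,e)$ is stable iff $\langle\sigma,\beta,e,i\rangle\in C$ for some $i$. For $j=\langle\sigma,\beta,e,i,k\rangle$, let $Q_j^n=W_e$ if $T[k,n]$ is $\beta$-consistent and $\langle\sigma,\beta,e,i\rangle$ passes $n$ checks for $C$. Otherwise let $Q_j^n=\emptyset$.

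If $Q^n_j\ne\emptyset$ infinitely often, then $W_{M(\sigma T[k,n])}=W_e$ for all $n$. The first fact gives $W_e=L$, so (Q1) holds. A locking pair and the second fact give (Q2).

Assign sequences $\tau_\alpha$ to strings as in Theorem 3.1. Put $D^{\sigma,\beta}_{\alpha,s}=W_{M^\alpha(\sigma\tau_\alpha),s}$ if $\tau_\alpha$ is $\beta$-consistent and $M^\alpha(\sigma\tau_\alpha)\!\downarrow$, and let this set be empty otherwise. For $j=\langle\sigma,\beta,k,m\rangle$ define
$$P_j^n=\begin{cases}\bigcup\{D^{\sigma,\beta}_{\alpha,s}:m\le|\alpha|\le n,\ s\in G_{\alpha,n}\}&\text{if $T[k,n]$ is $\beta$-consistent};\\ \omega&\text{otherwise.}\end{cases}$$

Condition (P1) is clear if the second line ever applies, since it then applies for all larger $n$. If it never does, some $\tau=T[k,l]$ is $\beta$-consistent and satisfies $W_{M(\sigma\tau)}=L$. A sufficiently long $\alpha\prec A$ with $\tau_\alpha=\tau$ then has $\bigcup_sD^{\sigma,\beta}_{\alpha,s}=L$, and (T1) gives $L\subseteq P^n_j$ for almost all $n$.

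For (P2), take a locking pair $(\sigma,\beta)$ and a $k$ such that all $T[k,n]$ are $\beta$-consistent. The test $V_\alpha=\{s:D^{\sigma,\beta}_{\alpha,s}\subseteq L\}$ has $V_\alpha=\omega$ for every $\alpha\prec A$. By (T2) there is an $m$ with $G_\alpha\subseteq V_\alpha$ whenever $|\alpha|\ge m$. For these parameters, $P_j^n\subseteq L$ for all $n$. Lemma 2.3 completes the proof. ∎

## 5 Comparing the Two Orderings

Write $A\le_{\rm txt}B$ for the conditions of Theorem 3.1 and $A\le_{\rm inf}B$ for those of Theorem 4.2.

For learning in the limit, the 1-generic sets below $K$ are useless with text and noisy text, and all low sets are useless with noisy informant [10, 13]. Behaviorally correct language learners can exploit every one of these nonrecursive oracles.

**Theorem 5.1** *$A\le_{\rm txt}\emptyset$ iff $A\le_{\rm inf}\emptyset$ iff $A$ is recursive. So every nonrecursive oracle increases the power of behaviorally correct learning from each of the four kinds of input.*

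**Proof:** Recursive oracles clearly add nothing. Conversely, let a recursive list $G$ witness that $\emptyset$ guards or tracks $A$. The set $S=\{\alpha:G_\alpha\ne\emptyset\}$ is r.e. and contains all prefixes of $A$. It has the following property:

> $(*)$ If an r.e. set $Y$ of strings contains all prefixes of $A$, then $S-Y$ is finite.

In the case of tracking, apply (T2) to the test with $V_\alpha=\omega$ for $\alpha\in Y$ and $V_\alpha=\emptyset$ otherwise. In the case of guarding, let $y_\alpha$ be the first element enumerated into $G_\alpha$. Apply (G2) to the test with $V_\alpha=\omega$ for $\alpha\in Y$, $V_\alpha=\{0,\dots,y_\alpha\}$ for $\alpha\in S-Y$, and $V_\alpha=\emptyset$ otherwise.

Use $(*)$ with $Y=\{\alpha:\alpha0\in S\vee\alpha1\in S\}$. It follows that every sufficiently long member of $S$ has an immediate extension in $S$. Start with a long prefix of $A$ and repeatedly pass to the first such extension which is enumerated. This defines a recursive set $Z$, almost all of whose prefixes are in $S$.

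If $Z\ne A$, choose $\beta\prec A$ with $\beta\not\prec Z$. Then the set $Y$ of strings comparable with $\beta$ violates $(*)$. So $A=Z$ is recursive. ∎

Above $K$, the two orderings agree and only the jump matters.

**Theorem 5.2**
(a) *If $(A\oplus K)'\le_TB'$, then $A\le_{\rm inf}B$.*
(b) *If $K\le_TB$, then $A\le_{\rm txt}B$ iff $A\le_{\rm inf}B$ iff $(A\oplus K)'\le_TB'$.*

**Proof:** (a): By the Limit Lemma, fullness has a $B$-recursive approximation. Let $G_{\alpha,n}$ be the intersection of the sets $V^i_\alpha$ over those $i\le|\alpha|$ which appear full at stage $|\alpha|+n$. An empty intersection is $\omega$. For fixed $\alpha\prec A$ and large $n$, only full indices take part, so (T1) holds. A fixed full index takes part for all $n$ once $\alpha$ is long enough, so (T2) holds.

(b): The jump condition is necessary by Theorem 3.1 and Lemma 4.1. In view of (a), it remains to derive from it that $B$ guards $A$. Let $X^i_\alpha=\omega$ if $V^i_\alpha=\emptyset$, and $X^i_\alpha=\{s:s+1\in V^i_\alpha\}$ otherwise. An index of this set is computable with $K$. The set never contains $\max V^i_\alpha$, and it equals $\omega$ when $i$ is admissible and $\alpha\prec A$. Now repeat the construction in (a), with $X^i_\alpha$ in place of $V^i_\alpha$ and admissibility in place of fullness. ∎

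On the r.e. oracles, the two orderings come apart.

**Theorem 5.3** *If $A$ and $B$ are r.e., then $A\le_{\rm txt}B$ iff $A\le_TB$.*

**Proof:** Only the direction from left to right needs an argument. Let the $B$-list $G$ satisfy (G1) and (G2). Let $\Psi^B(\alpha)$ search for an element of $G_\alpha$ and output the first one found. Since $B$ is r.e., whenever $\Psi^B(\alpha)$ halts, $B$ can compute a stage $t_\alpha$ such that for all $t\ge t_\alpha$, the computation $\Psi^{B_t}(\alpha)$ yields this value within $t$ steps.

Say that $\alpha$ is *refuted at stage $t$* if $t$ is least such that $\alpha(x)=0$ for some $x\in A_t$. If $\alpha$ is refuted at stage $t$ and $\Psi^{B_t}(\alpha)$ outputs $y$ within $t$ steps, let $V_\alpha=\{0,\dots,y\}$. In all other cases let $V_\alpha=\emptyset$. This test is empty on the prefixes of $A$.

If $\Psi^B(\alpha)$ halts and $\alpha$ is refuted at a stage $t\ge t_\alpha$, then $\max V_\alpha\in G_\alpha$. By (G2), there is an $m$ such that this never happens for $|\alpha|\ge m$. Consequently, $x\notin A$ iff there is an $\alpha$ with $|\alpha|\ge m$ and $\alpha(x)=0$ such that $\Psi^B(\alpha)$ halts and $\alpha$ is not refuted before stage $t_\alpha$. So the complement of $A$ is r.e. in $B$, and $A\le_TB$. ∎

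**Corollary 5.4** *The orderings $\le_{\rm txt}$ and $\le_{\rm inf}$ are different.*

**Proof:** By Sacks' jump theorem [12], there is an r.e. set $B<_TK$ with $B'\equiv_TK'$. Then $K\le_{\rm inf}B$ by Theorem 5.2(a), but $K\not\le_{\rm txt}B$ by Theorem 5.3. ∎

These results might suggest that $A\le_{\rm txt}B$ requires $A\le_TB$ or $K\le_TB$. The next theorem shows that it does not. A set $A$ is *2-generic* if for every $\Sigma_2$ set $Y$ of strings, some prefix of $A$ lies in $Y$ or has no extension in $Y$. Such sets exist below $K'$, but not below $K$ [8].

**Theorem 5.5** *If $A$ is 2-generic and $A\le_TB'$, then $A\le_{\rm txt}B$ and $A\le_{\rm inf}B$.*

**Proof:** Choose a $B$-recursive sequence of strings $\alpha_n$ of length $n$ which converges pointwise to $A$. Let $G_{\alpha,n}=\omega$ if $\alpha$ is a prefix of $\alpha_n$, and $G_{\alpha,n}=\emptyset$ otherwise. Then (G1) and (T1) hold. Furthermore, for each $\beta\prec A$, almost all $\alpha$ with $G_\alpha\ne\emptyset$ extend $\beta$.

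For a test as in (G2), let $Y=\{\alpha:\max V_\alpha\text{ exists}\}$. For a test as in (T2), let $Y=\{\alpha:V_\alpha\ne\omega\}$. In both cases $Y$ is $\Sigma_2$ and contains no prefix of $A$. So some $\beta\prec A$ has no extension in $Y$, and $G_\alpha=\emptyset$ for almost all $\alpha\in Y$. Thus $B$ both guards and tracks $A$. Lemma 4.1 supplies the jump condition. ∎

Taking $B$ as in Corollary 5.4 and a 2-generic $A\le_TK'$ gives $A\le_{\rm txt}B$, although $B$ computes neither $A$ nor $K$.

## 6 Learning in the Limit

By Theorem 5.1, the ordering $\le_{\rm txt}$ is not the ordering for learning in the limit from text. So Stephan's conjecture [13, Conjecture 3.6] needs a separate argument. It is shorter, because a simulating learner can reuse the final index of the given learner.

**Theorem 6.1** *For all oracles $A$ and $B$,*
$$\mathrm{NoisyTxt}[A]\subseteq\mathrm{NoisyTxt}[B]\ \Leftrightarrow\ \mathrm{LimTxt}[A]\subseteq\mathrm{LimTxt}[B].$$

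**Proof:** In this proof, a locking sequence for $M$ and $L$ is a $\sigma\in L^*$ with $W_{M(\sigma)}=L$ and $M(\sigma\tau)=M(\sigma)$ for all $\tau\in L^*$. For both criteria such sequences exist, by the construction of Lemma 2.2(a). Each of the two inclusions is shown to be equivalent to the following statement.

> **(S)** There is a $\Sigma_2^B$ set $E$ of triples $(i,e,j)$, each satisfying $W_i^A\subseteq W_j^B$ and $W_j^B\cap W_e=\emptyset$, such that every pair $(i,e)$ with $W_i^A\cap W_e=\emptyset$ extends to a triple in $E$.

**Each inclusion implies (S):** Put
$$L_{i,e}=\{\langle i,e,2x\rangle:x\in W_e\}\cup\{\langle i,e,2y+1\rangle:y\in\omega\},\qquad Z_{i,e}=\{\langle i,e,2x\rangle:x\in W_i^A\}.$$
Form a class containing each $L_{i,e}$ which is disjoint from $Z_{i,e}$. In the case of noisy text, add all singletons contained in some $Z_{i,e}$. In the case of text, add for all $i,e$ the finite subsets of $\{\langle i,e,z\rangle:z\in\omega\}$ which meet $Z_{i,e}$.

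The class is learnable with oracle $A$. At stage $n$ the learner reads $(i,e)$ from the last number $w$ in the input and enumerates $Z_{i,e}$ for $n$ steps. For noisy text it guesses $\{w\}$ if $w$ has been enumerated. For text it guesses the content of the input if some member of it has been enumerated. Otherwise it guesses $L_{i,e}$. Canonical indices are used throughout.

By the assumed inclusion, some $B$-recursive $N$ learns the class. Put $(i,e,j)$ into $E$ if there is a $\rho\in L_{i,e}^*$ such that

- $N(\rho\tau)=N(\rho)$ for all $\tau\in L_{i,e}^*$;
- $W_{N(\rho)}$ has at least two elements outside $\mathrm{content}(\rho)$;
- $j$ is the index, obtained effectively from $i,e,\rho$, of the $B$-r.e. set $\{x:(\exists n)\,[N(\rho\,\langle i,e,2x\rangle^n)\ne N(\rho)]\}$.

The set $E$ is $\Sigma_2^B$. The first condition gives $W_j^B\cap W_e=\emptyset$. If $x\in W_i^A$, then $\rho\,\langle i,e,2x\rangle^\infty$ is an input for a member of the class with at most one element outside $\mathrm{content}(\rho)$. By the second condition $N$ must abandon $N(\rho)$ on this input, so $x\in W_j^B$. Finally, if $W_i^A\cap W_e=\emptyset$, then a locking sequence for the infinite language $L_{i,e}$ provides a triple in $E$.

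**(S) implies each inclusion:** Let the $A$-recursive $M$ learn $\mathcal L$. Apply (S) to the sets $\{\tau:M(\sigma\tau)\ne d\}$ and $W_d^*$, whose $A$-r.e. and r.e. indices are computable from $\sigma$ and $d$. This gives a $\Pi_1^B$ set $F$ of tuples $(\sigma,d,j,u)$, where $u$ is the witness of the $\Sigma_2^B$ condition, with two properties:

- For each tuple in $F$, the set $W_j^B$ contains all $\tau$ with $M(\sigma\tau)\ne d$ and is disjoint from $W_d^*$.
- If $M(\sigma\tau)=d$ for all $\tau\in W_d^*$, then $(\sigma,d)$ extends to a tuple in $F$.

Call $(\sigma,d,j,u,k)$ *alive* on $T[n]$ if, within $n$ steps, the tuple $(\sigma,d,j,u)$ has not been enumerated into the complement of $F$ and no $T[k,l]$ with $l\le n$ has been enumerated into $W_j^B$. In the case of text, require also that $k=0$ and $\mathrm{content}(\sigma)\subseteq\mathrm{content}(T[n])$. The new $B$-recursive learner outputs the component $d$ of the least alive tuple with code at most $n$, and outputs $0$ if there is none.

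Let $T$ be an input for $L\in\mathcal L$. Every tuple is alive for almost all $n$ or for only finitely many $n$. A locking sequence for $L$, together with a position $k$ from which on $T$ contains no false data, gives a tuple of the first kind. So the learner converges to the component $d$ of the least such tuple.

For that tuple, $M(\sigma T[k,l])=d$ for all $l$. The sequence $\sigma$, followed by the tail of $T$ from position $k$, is an input for $L$ of the relevant kind. Hence $W_d=L$. ∎
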